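\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pa}{\mathsf{p}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Separation principle and the number of controller modes for output-feedback stabilization over Markov wireless channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear plant controlled over two independent Markov packet-loss links under a TCP-like protocol, with the actuation channel observed one step late. The known separation principle for this setting concerns observers whose gain depends on the current sensing channel state. We extend it to jump linear controllers of any order with $S$ internal modes, which may switch at random. Their best mean square decay rate is the larger of a control rate and a filtering rate. As $S$ grows, it converges to the best rate of all causal controllers, at least polynomially fast when that rate is positive. We then determine when finitely many modes reach the limiting filtering rate. For invertible, observable, nonresonant plants and sensing links with geometric waiting-time tails, they do so if and only if the output matrix is injective on the dominant spectral subspace. If instead the dominant part is one complex pair seen through a rank-one output, the loss lies between $c/S$ and $C\log S/S$, and has exact order $1/S$ for badly approximable frequencies. These cases cover almost every plant.
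\end{abstract}

\section{Introduction}
In a wireless networked control system, measurements and commands travel over links that lose packets at random. Independent losses are treated in \cite{Sinopoli,Schenato}. Bursts of losses are usually described by finite-state Markov channels, and the closed loop is then a Markov jump linear system (MJLS) \cite{Costa}. For an actuation link whose state is learned one step late, the state-feedback problem was solved in \cite{Matei,Lun}. Impicciatore, Zacchia Lun, Pepe and D'Innocenzo added a lossy sensing link and proved a separation principle \cite[Theorem~3]{Source}: their observer-based loop can be stabilized exactly when the plant is mean square stabilizable with delay and mean square detectable. Later work covers current estimators \cite{Journal}, and imperfect channel information with dropout compensation \cite{Detect}.

The observer gain in \cite{Source} is a function of the present state of the sensing channel. Such an observer is cheap, but it can fail when the Kalman filter succeeds. The stability threshold of the Kalman filter was studied in \cite{Mo,Park} and, apart from the boundary case, found for general plants and a broad class of channels in \cite{Marelli}. Between the two designs lie estimators that select a gain from a table according to the loss history \cite{Smith,Dolz,Saporta}. These works optimize a table of given structure and compare table sizes numerically. To our knowledge, the literature does not say how large the table must be to come within a given distance of the Kalman threshold.

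We answer this question by making the separation principle quantitative. The controller may have any order, and its matrices may depend on an automaton with $S$ modes, driven by the sensing link and possibly randomized. The contributions are the following.
\begin{enumerate}
\item The best closed-loop rate with $S$ modes is $\max\{r_c,r_f(S)\}$, where $r_c$ involves only actuation and $r_f(S)$ only sensing. The case $S=1$ contains \cite[Theorem~3]{Source} for real plants, and extends its necessity part to controllers of every order.
\item For every plant of order $n$, $r_f(S)$ decreases to an explicit limit $r_\infty$. If $r_\infty>0$, the difference is $O(S^{-1/n}\log S)$. From a Gaussian initial state, no causal controller has a rate below $\max\{r_c,r_\infty\}$.
\item Under Assumptions~\ref{a:plant} and~\ref{a:link} (an invertible, observable, nonresonant plant, and geometric waiting-time tails), a rank test decides whether $r_f(S)=r_\infty$ for a finite $S$. Almost every plant that fails the test has a single dominant complex pair. For such plants, $r_f(S)-r_\infty$ has order $1/S$ up to a logarithm, and exactly so for badly approximable frequencies.
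\end{enumerate}

The third item is the main novelty, and its lower bounds hold for all automata and all gains. Several tools are borrowed. The number $r_\infty$ is a form of the eigenvalue-cycle threshold of \cite{Park,Marelli}. The optimality of the Luenberger form among mode-dependent linear filters goes back to \cite[Ch.~5]{Costa}; see also \cite{Saporta}. Lemma~\ref{l:phase} adapts the martingale argument of Aldous and Shepp \cite{Aldous} from the variance of an absorption time to its phase; a related bound on hitting times is in \cite{Norris}. We also use the pumping argument of automata theory and a theorem of Schmidt \cite{Schmidt}.

Section~\ref{s:model} gives the model. Sections~\ref{s:control} and~\ref{s:observer} treat the regulator and the observer, and Section~\ref{s:sep} combines them. Sections~\ref{s:ex} and~\ref{s:con} contain examples and conclusions. All proofs are collected in the Appendix.

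\subsection{Notation and preliminaries}
System matrices are real, while eigenvectors may be complex. We write $^*$ for the conjugate transpose, $^+$ for the pseudoinverse, $|\cdot|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. Tuples of symmetric matrices are ordered componentwise, and $\|\cdot\|$ is the largest spectral norm of a component. The symbol $\II$ denotes an identity matrix or a tuple of them. Positive constants $c,C,b$ may change from line to line.

The distance from $x\in\RR$ to the nearest integer is $\langle x\rangle$, so that $2\langle x\rangle\le|\sin\pi x|\le\pi\langle x\rangle$. A number $\alpha$ is \emph{badly approximable} if $\inf_{q\ge1}q\langle q\alpha\rangle>0$; quadratic irrationals are examples.

We use the following result.

\emph{Schmidt's theorem} \cite{Schmidt}. Consider a complex linear recurrence sequence of order at most $n$ that is not identically zero. Suppose that its characteristic roots are nonzero and that no ratio of two distinct roots is a root of unity. Then the number of its zeros is bounded by a function of $n$ alone.

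\section{Networked control system model}\label{s:model}
The plant is that of \cite{Source}:
\begin{equation}\label{plant}
x_{k+1}=Ax_k+\nu_kBu_k+Gw_k,\qquad y_k=\gamma_k(Lx_k+Hw_k).
\end{equation}
Here $x_k\in\RR^n$, $GH^*=0$, and $w_k$ is zero-mean white noise with identity covariance. The actuation and sensing channel states $\theta_k\in\{1,\dots,\mathbf N\}$ and $\eta_k\in\{1,\dots,\bI\}$ are irreducible aperiodic Markov chains with transition matrices $P$ and $Q$. Given these chains, the arrival indicators $\nu_k,\gamma_k\in\{0,1\}$ are independent, with means $\hat\nu_{\theta_k}$ and $\hat\gamma_{\eta_k}$. The two links, the noise and $x_0$ are mutually independent.

A \emph{causal controller} chooses $u_k$ as a measurable function of $\theta_{-1}$, of $(y_t,\theta_t,\nu_t,\eta_t,\gamma_t)_{t<k}$, and of an independent random seed. We compare these controllers with the following class.

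\begin{mydef}\label{d:ctrl}
An \emph{$S$-mode scheduler} is a transition kernel $\kappa$ that draws $s_{k+1}\in\{1,\dots,S\}$ from $\kappa(\cdot\,|\,s_k,\eta_k,\gamma_k)$, using fresh randomness. An \emph{$S$-mode controller} consists of such a scheduler and a system of any finite order
\begin{equation}\label{ctrl}
\hat x_{k+1}=\widehat A(\omega_k)\hat x_k+\widehat B(\omega_k)y_k,\qquad u_k=\widehat C(s_k,\theta_{k-1})\hat x_k,
\end{equation}
where $\omega_k=(s_k,\eta_k,\gamma_k,\theta_{k-1},\theta_k,\nu_k)$.
\end{mydef}

The controllers of \cite{Source} have $S=1$. Loss-history registers and counters are examples of deterministic schedulers. In all cases the closed loop is an MJLS.

\begin{mydef}
The \emph{rate} of an MJLS with state $z_k$ is the supremum of $\limsup_k(\EE|z_k|^2)^{1/k}$ over initial states and modes, with the noise set to zero. The system is \emph{mean square stable} if its rate is less than one. The infimum of the closed-loop rate over all $S$-mode controllers is denoted by $r_{cl}(S)$.
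\end{mydef}

The rate is the spectral radius of the second-moment operator \cite[Ch.~3]{Costa}. Thus, without noise, $\EE|z_k|^2\le Cr^k|z_0|^2$ for every $r$ above the rate.

\begin{rem}
Stability in \cite{Source} means that the first two moments converge, in the presence of noise, to limits independent of the initial condition. This forces a rate below one. The converse holds when the law of $\omega_k$ has a limit independent of its initial value, as it does for $S=1$. For any $S$, this can be arranged by resetting the scheduler to a fixed mode with a small probability at each step; the rate stays below one by continuity. Hence the two definitions give the same stabilizability conditions.
\end{rem}

\section{The regulator with delayed mode observation}\label{s:control}
For the state feedback $u_k=F_{\theta_{k-1}}x_k$, define
\[
\mathcal J_F(X)_l=\sum_iP_{li}\big[\hat\nu_i(A+BF_l)^*X_i(A+BF_l)+(1-\hat\nu_i)A^*X_iA\big].
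\]
Without noise, $\EE[|x_k|^2\mid x_0,\theta_{-1}=l]=x_0^*\mathcal J_F^k(\II)_lx_0$. The \emph{control rate} is
\[
r_c=\inf_F\rho(\mathcal J_F).
\]
Mean square stabilizability with one time-step delay \cite[Definition~2]{Source} is the condition $r_c<1$.

For $X\succeq0$, completion of squares shows that the family $\{\mathcal J_F(X)\}_F$ has a least element $\mathcal X(X)$, with
\begin{equation}\label{cric}
x^*\mathcal X(X)_lx=\min_u\sum_iP_{li}\big[\hat\nu_i(Ax+Bu)^*X_i(Ax+Bu)+(1-\hat\nu_i)x^*A^*X_iAx\big].
\end{equation}
This is the control Riccati map of \cite{Matei,Lun} with zero running cost.

\section{The scheduled Luenberger observer}\label{s:observer}
Given a scheduler and gains $M=[M_{sm}]$, consider
\begin{equation}\label{obs}
\tilde x_{k+1}=A\tilde x_k+\nu_kBu_k-M_{s_k\eta_k}(y_k-\gamma_kL\tilde x_k),\qquad u_k=F_{\theta_{k-1}}\tilde x_k .
\end{equation}
Without noise, the error $e_k=x_k-\tilde x_k$ satisfies
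\begin{equation}\label{err}
e_{k+1}=(A+\gamma_kM_{s_k\eta_k}L)e_k .
\end{equation}

\subsection{Observer stability analysis}
The moments $Y_{sm}=\EE[e_ke_k^*\mathbf 1_{\{s_k=s,\eta_k=m\}}]$ are propagated by
\[
\cV_{\kappa,M}(Y)_{s'm'}=\sum_{s,m}Q_{mm'}\big[\hat\gamma_m\kappa(s'|s,m,1)\Gamma_{sm}Y_{sm}\Gamma_{sm}^*+(1-\hat\gamma_m)\kappa(s'|s,m,0)AY_{sm}A^*\big],
\]
where $\Gamma_{sm}=A+M_{sm}L$. The \emph{filtering rate} with $S$ modes is
\[
r_f(S)=\inf_{\kappa,M}\rho(\cV_{\kappa,M}).
\]
It is nonincreasing in $S$, since one can add a mode that is left at once and never entered. For $S=1$, the operator has the same two factors as the operator $\cV$ of \cite{Source}, in the opposite order. Thus mean square detectability \cite[Definition~3]{Source} is the condition $r_f(1)<1$.

For $Y\succeq0$, the family $\{\cV_{\kappa,M}(Y)\}_M$ has a least element $\cR_\kappa(Y)$, which defines the filtering Riccati map. It is attained at
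\begin{equation}\label{gain}
M_{sm}=-AY_{sm}L^*(LY_{sm}L^*)^+,\qquad\text{for which}\qquad \Gamma_{sm}Y_{sm}L^*=0 .
\end{equation}

The next proposition shows that additional linear states cannot replace modes. Write $\mathcal H_j^k=(s_i,\eta_i,\gamma_i)_{i=j}^k$.

\begin{prop}\label{p:opt}
Fix an $S$-mode scheduler, with $(s_0,\eta_0)$ uniformly distributed. Let $x_0$ be independent of the link and the scheduler, with $\EE x_0x_0^*=\II$. Put $x_k^o=A^kx_0$ and $y^o_k=\gamma_kLx^o_k$. Call an estimate $\tilde x_k=\sum_{j<k}K_{kj}y_j^o$ \emph{admissible} if each $K_{kj}$ is a function of $\mathcal H_j^k$. Every admissible estimate satisfies
\[
\EE|x_k^o-\tilde x_k|^2\ge r_f(S)^k/(S\bI).
\]
\end{prop}

\subsection{The limiting filtering rate}
Choose an integer $d\ge1$ such that $\lambda^d=\lambda'^d$ whenever $\lambda,\lambda'$ are nonzero eigenvalues of $A$ whose ratio is a root of unity. Let $\Delta=\operatorname{diag}(1-\hat\gamma_m)$. For $v\in\mathbb C^n$, put $\Delta_k(v)=\Delta$ if $LA^kv\neq0$, and $\Delta_k(v)=\II$ otherwise. Define
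\begin{equation}\label{rinf}
\Omega(v)=\Delta_0(v)Q\cdots\Delta_{d-1}(v)Q,\qquad
r_\infty=\max_{A^dv=\mu v,\ v\ne0,\ \mu\ne0}\big(|\mu|^2\rho(\Omega(v))\big)^{1/d}.
\end{equation}
The maximum ranges over finitely many values. We set $r_\infty=0$ if $A$ is nilpotent.

\begin{thm}[Convergence for every plant]\label{t:all}
For every $r>0$ with $r\ge r_\infty$, there is a constant $C$ such that
\[
r_\infty\le r_f(S)\le r+CS^{-1/n}\log S\qquad\text{for all }S\ge2 .
\]
In particular, $r_f(S)\to r_\infty$.
\end{thm}

\subsection{The loss due to a finite number of modes}
Let $\beta=\rho(\Delta Q)$ and $\tau=\min\{k\ge1:\gamma_k=1\}$.

\begin{asm}\label{a:plant}
The matrix $A$ is invertible and $(A,L)$ is observable. The plant is \emph{nonresonant}: no ratio of two distinct eigenvalues of $A$ is a root of unity.
\end{asm}

\begin{asm}\label{a:link}
We have $0<\beta<1$, and there are $c_1,c_2>0$ such that $c_1\beta^t\le\PP(\tau=t\mid\eta_0=m)\le c_2\beta^t$ for all $m$ and all large $t$.
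\end{asm}

Assumption~\ref{a:plant} allows Jordan blocks. It permits $d=1$ in \eqref{rinf}, which gives $r_\infty=\beta\rho(A)^2$. The probabilities in Assumption~\ref{a:link} are the entries of $(Q\Delta)^{t-1}Q\hat\gamma$. By the Perron--Frobenius theorem, the assumption holds if $Q$ has positive entries and $\hat\gamma$ is neither identically $0$ nor identically $1$. It also holds for any irreducible aperiodic $Q$ if $\hat\gamma\ne0$ and all $\hat\gamma_m<1$.

The \emph{dominant subspace} $\cE\subset\RR^n$ is the real spectral subspace of $A$ for the eigenvalues of modulus $\rho(A)$, generalized eigenvectors included.

\begin{thm}[Finite attainment and the $1/S$ law]\label{t:sharp}
Let Assumptions~\ref{a:plant} and~\ref{a:link} hold.
\begin{enumerate}
\item[(a)] There is a finite $S$ with $r_f(S)=r_\infty$ if and only if $L$ is injective on $\cE$.
\item[(b)] Suppose that $\cE$ is the plane of a nonreal pair $\rho(A)e^{\pm\mathrm i\pi\alpha}$ and that $L$ has rank one on $\cE$. Let $q_S$ minimize $\langle q\alpha\rangle$ over $1\le q\le S$. There are $c,C>0$ and an integer $S_0$ such that, for all $S\ge1$,
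\begin{equation}\label{law}
r_f(S)-r_\infty\ge\frac cS,\qquad r_f(S_0S)-r_\infty\le\frac{C\log(2S/q_S)}{S}.
\end{equation}
In particular, $r_f(S)-r_\infty=O(\log S/S)$. If $\alpha$ is badly approximable, then $r_f(S)-r_\infty=\Theta(1/S)$.
\end{enumerate}
\end{thm}

\begin{rem}
For Lebesgue almost every $(A,L)$, Assumption~\ref{a:plant} holds and $\cE$ belongs to one simple real eigenvalue or one simple nonreal pair. With a real dominant eigenvalue, or with at least two outputs, almost every plant therefore attains $r_\infty$ with finitely many modes. With one output and a dominant nonreal pair, part (b) applies.
\end{rem}

\section{The separation principle}\label{s:sep}
Put $r_*=\max\{r_c,r_\infty\}$. The next theorem does not need Assumptions~\ref{a:plant} and~\ref{a:link}.

\begin{thm}[Separation with $S$ modes]\label{t:sep}
Consider system \eqref{plant}.
\begin{enumerate}
\item[(i)] For every $S\ge1$,
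\[
r_{cl}(S)=\max\{r_c,r_f(S)\}.
\]
The infimum is unchanged if only the controllers \eqref{obs} are allowed, with $F$ and $(\kappa,M)$ designed independently. In particular, a mean square stabilizing $S$-mode controller exists if and only if $r_c<1$ and $r_f(S)<1$.
\item[(ii)] Let $x_0$ and the $w_k$ be independent standard Gaussian vectors, and let the channels be stationary. There is $c>0$ such that every causal controller satisfies
\begin{equation}\label{causal}
\EE|x_k|^2\ge c\Big(r_*^k+\lambda_{\min}(GG^*)\sum_{t=0}^{k-1}r_*^t\Big),\qquad k\ge1 .
\end{equation}
\item[(iii)] We have $r_{cl}(S)\to r_*$. In the setting of (ii) with $GG^*\succ0$, some causal controller keeps $\EE|x_k|^2$ bounded if and only if $r_*<1$. This holds if and only if some controller \eqref{obs} with finitely many modes is mean square stabilizing.
\end{enumerate}
\end{thm}

Together, the three theorems give the number of modes needed near the stabilizability limit when sensing is the bottleneck.

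\begin{cor}\label{c:modes}
Suppose that $r_\infty>0$ and $r_c\le r_\infty$. For $0<\varepsilon\le1/2$, replace $A$ by $aA$, where $a^2r_\infty=1-\varepsilon$. Let $S(\varepsilon)$ be the least number of modes of a mean square stabilizing controller \eqref{ctrl}. Then
\[
S(\varepsilon)=O\big((\varepsilon^{-1}\log\varepsilon^{-1})^n\big).
\]
Under Assumptions~\ref{a:plant} and~\ref{a:link}, $S(\varepsilon)$ stays bounded as $\varepsilon\to0$ if and only if $L$ is injective on $\cE$. In the case of Theorem~\ref{t:sharp}(b),
\[
c\,\varepsilon^{-1}\le S(\varepsilon)\le C\varepsilon^{-1}\log\varepsilon^{-1},
\]
and $S(\varepsilon)=\Theta(\varepsilon^{-1})$ if $\alpha$ is badly approximable.
\end{cor}

\section{Examples}\label{s:ex}
Let both links lose packets independently with probability $p\in(0,1)$, and let $B=\II$. The gain $F=-A$ is optimal, and $r_c=p\rho(A)^2$. Under Assumption~\ref{a:plant}, this equals $r_\infty$.

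\emph{A real dominant eigenvalue.} Take $A=\operatorname{diag}(2\lambda^2,\lambda)$ with $\lambda>1$, and $L=[1\ \ 1]$. For $S=1$ and $Y\succ0$, we have $\det\cR_\kappa(Y)=p(\det A)^2\det Y$. Lemma~\ref{l:ric}(ii) below then gives $r_f(1)^2\ge4p\lambda^6$. So the condition of \cite{Source} requires $p<1/(4\lambda^6)$, and by Theorem~\ref{t:sep} so does every one-mode controller of higher order.

Now use two modes, with $s_k=1$ if $\gamma_{k-1}=1$ and $s_k=2$ otherwise. Let $v=(1,-1)^*$ and
\[
M_1=-A^2v/(LAv),\qquad M_2=-(2\lambda^2,0)^*.
\]
After an arrival, the error has the form $\xi Av$. If the next arrival comes $t$ steps later, $\xi$ is multiplied by $0$ when $t=1$ and by $\lambda^t$ when $t\ge2$. For $p<1/(4\lambda^4)$, the mean square of this factor is
\[
\sum_{t\ge2}(1-p)p^{t-1}\lambda^{2t}=\frac{(1-p)p\lambda^4}{1-p\lambda^2}<\frac13 .
\]
The expected error energy between two arrivals is at most $C\xi^2$, since $p\rho(A)^2<1$. Thus two modes stabilize on the whole range $r_*<1$. For $\lambda=2$, the tolerable loss probability rises from at most $1/256$ to $1/64$, and the ratio is unbounded as $\lambda$ grows.

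\emph{A dominant oscillation.} Let $A$ be $a$ times the rotation by $\pi(\sqrt5-1)/2$, and let $L=[1\ \ 0]$. Then $r_*=pa^2$. For fixed $p$ and $a\uparrow p^{-1/2}$, the least number of modes is $\Theta(1/(1-pa^2))$, whatever the order of the controller.

\section{Conclusion}\label{s:con}
Control and filtering separate for every number of controller modes, and finite-mode controllers approach the rate of the best causal controller. Under Assumptions~\ref{a:plant} and~\ref{a:link}, a rank test decides whether the limiting filtering rate is reached. For a dominant complex pair with a rank-one output, the loss is $1/S$ up to a logarithm. We have not shown that the exponent $1/n$ in Theorem~\ref{t:all} is optimal, or that the logarithm in \eqref{law} is needed for some frequencies. The results concern stability and decay rates; the dependence of the optimal quadratic cost on $S$ is not addressed.

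\appendix
The first lemma applies to both Riccati maps, $\mathcal X$ and $\cR_\kappa$.

\begin{lem}\label{l:ric}
Let $\{\cV_M\}$ be a family of positive linear operators on tuples of symmetric matrices. Suppose that $\{\cV_M(Y)\}_M$ has a least element $\cR(Y)$ for every $Y\succeq0$. Put $\varrho=\inf_M\rho(\cV_M)$.
\begin{enumerate}
\item[(i)] $\|\cR^k(\II)\|\ge\varrho^k$ for all $k$.
\item[(ii)] For each $r>\varrho$ there is $Y\succ0$ with $\cR(Y)\preceq rY$. Any $M$ attaining $\cR(Y)$ then has $\rho(\cV_M)\le r$.
\end{enumerate}
\end{lem}
\begin{proof}
If $Y\succ0$ and $\cV_M(Y)\preceq rY$, then $\cV_M^k(Y)\preceq r^kY$, so $\rho(\cV_M)\le r$. For (ii), choose $M$ with $\rho(\cV_M)<r$ and take $Y=\sum_kr^{-k}\cV_M^k(\II)$.

For (i), suppose that $\|\cR^k(\II)\|<r^k$. Choose $M_0,\dots,M_{k-1}$ with $\cR^k(\II)=\cV_{M_{k-1}}\cdots\cV_{M_0}(\II)$, and repeat them periodically. The recursion $\bar Y_{t+1}=\II+\cV_{M_t}(\bar Y_t)/r$, $\bar Y_0=0$, is bounded, because its linear part contracts over one period.

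The map $\cR$ is monotone and positively homogeneous. Hence the sequence $Y_{t+1}=\II+\cR(Y_t)/r$, $Y_0=0$, is nondecreasing and satisfies $Y_t\preceq\bar Y_t$. It has a limit $Y\succeq\II$. For $0<a<1$ and large $t$ we have $aY\preceq Y_t$, so $a\cR(Y)\preceq\cR(Y_t)\preceq rY$. Thus $\cR(Y)\preceq rY$, and $\varrho\le r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:opt}]
Run \eqref{err} from $e_0=x_0$, using at time $k$ the gains \eqref{gain} for the current moments $Y(k)$. Then $Y(k)=\cR_\kappa^k(\II)/(S\bI)$, and Lemma~\ref{l:ric} gives $\EE|e_k|^2\ge r_f(S)^k/(S\bI)$. The estimate $x_k^o-e_k$ is admissible, since it is produced by the observer from a zero initial state. We claim that
\begin{equation}\label{orth}
\EE[e_k\,y_j^{o*}\mid\mathcal H_j^k]=0\qquad\text{for all }k>j .
\end{equation}

We use induction on $j$. The claim for the indices below $j$, together with admissibility of $x^o_j-e_j$, gives $\EE[e_j(x_j^o-e_j)^*\mid s_j,\eta_j]=0$. Given $(s_j,\eta_j)$, the pair $(e_j,x_j^o)$ is independent of $\mathcal H_j^k$. So, on $\{s_j=s,\eta_j=m\}$, the matrix $\EE[e_jx_j^{o*}\mid\mathcal H_j^k]$ is a scalar multiple of $Y_{sm}(j)$. Also $e_k=\Phi e_{j+1}$, where $\Phi$ is a function of $\mathcal H_j^k$. The left side of \eqref{orth} is therefore a multiple of $\gamma_j\Phi\,\Gamma_{sm}Y_{sm}(j)L^*$, which vanishes by \eqref{gain}.

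By \eqref{orth}, $e_k$ is orthogonal to every admissible estimate. Since $x_k^o-\tilde x_k-e_k$ is admissible, $\EE|x_k^o-\tilde x_k|^2\ge\EE|e_k|^2$.
\end{proof}

We next bound the growth of trajectories that the received measurements do not reveal. For $v\in\mathbb C^n$, let
\[
a_t(v,m)=|A^tv|^2\;\PP(\gamma_kLA^kv=0\text{ for }0\le k<t\mid\eta_0=m).
\]
The probability here is the $m$th row sum of $\Delta_0(v)Q\cdots\Delta_{t-1}(v)Q$.

\begin{lem}\label{l:hidden}
\begin{enumerate}
\item[(i)] There are a unit vector $v$ and $c>0$ with $\sum_ma_t(v,m)\ge cr_\infty^t$ for all $t$.
\item[(ii)] If $r>0$ and $r\ge r_\infty$, there are $C,b$ with $a_t(v,m)\le C(t+1)^br^t|v|^2$ for all $v,m,t$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We may assume $r_\infty>0$. Take $(\mu,v)$ attaining \eqref{rinf}. Then $|A^tv|^2\ge c|\mu|^{2t/d}$. The probabilities are nonincreasing in $t$, so their sum over $m$ is at least the sum of the entries of $\Omega(v)^{\lceil t/d\rceil}$. That sum is at least $\rho(\Omega(v))^{\lceil t/d\rceil}$.

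(ii) The case $A^nv=0$ is immediate. Otherwise, decompose $v$ along the generalized eigenspaces of $A^d$. Let $\mu\neq0$ have the largest modulus among the eigenvalues with component $v_\mu\ne0$. Then
\begin{equation}\label{growth}
|A^tv|^2\le C(t+1)^{2n}|\mu|^{2t/d}|v|^2 .
\end{equation}
Let $v'$ be the last nonzero vector among $(A^d-\mu\II)^iv_\mu$, $i\ge0$. It is an eigenvector of $A^d$, and it is obtained by applying a polynomial in $A^d$ to $A^{dn}v$.

Suppose that $\ell A^jv'\ne0$ for a row $\ell$ of $L$ and some $0\le j<d$. Then $i\mapsto\ell A^{j+d(n+i)}v$ is not identically zero. Its characteristic roots are nonzero eigenvalues of $A^d$, and by the choice of $d$ it satisfies the hypotheses of Schmidt's theorem. Consequently $\Delta_k(v)\le\Delta_k(v')$ entrywise, except for at most $n_0$ values of $k$, where $n_0$ does not depend on $v$.

Cut the product $\prod_{k<t}\Delta_k(v)Q$ at these values. Up to boundedly many substochastic factors, each piece is bounded entrywise by a power of $\Omega(v')$. There are finitely many pairs $(\mu,\Omega(v'))$, and $\rho(\Omega(v'))\le r^d/|\mu|^2$. So the row sums are at most $C(t+1)^br^t|\mu|^{-2t/d}$, uniformly in $v$. Multiplying by \eqref{growth} proves (ii).
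\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:all}]
For the lower bound, start \eqref{err} from the vector $v$ of Lemma~\ref{l:hidden}(i), treating its real and imaginary parts separately. As long as $\gamma_kLA^kv=0$, the error follows $A^kv$. Hence $\rho(\cV_{\kappa,M})\ge r_\infty$.

For the upper bound, work in blocks of $T$ steps. In each block put $V_0=\RR^n$ and
\[
V_{k+1}=A(V_k\cap\ker L)\ \text{ if }\gamma_k=1,\qquad V_{k+1}=AV_k\ \text{ if }\gamma_k=0 .
\]
The mode is $(k,V_k)$ for $0\le k<T$, and it returns to $(0,\RR^n)$ at the end of the block. Call $k$ \emph{informative} if $\gamma_k=1$ and $V_k\not\subset\ker L$. Each informative time lowers the dimension, so there are at most $n$ of them. The space $V_k$ is determined by the earlier informative times, and it is $\{0\}$ after $n$ of them. Thus there are at most $T(T^{n-1}+1)\le2T^n$ modes.

Let $\Pi$ be the orthogonal projection onto $V_k\cap\ker L$. The map $A(\Pi-\II)$ vanishes on $V_k\cap\ker L$, so there is a gain $M$ with $A+ML=A\Pi$ on $V_k$. Use it in mode $(k,V_k)$. Then $e_k\in V_k$ throughout the block. At informative times $|e_{k+1}|\le\|A\||e_k|$. At all other times $e_{k+1}=Ae_k$ and $\gamma_kLe_k=0$.

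Fix $e_0$ and one of the at most $(T+1)^n$ possible sets of informative times. This determines $e_0,\dots,e_T$. The remaining times form at most $n+1$ intervals, on each of which $\gamma_kLe_k=0$. Apply Lemma~\ref{l:hidden}(ii) to each interval, use the Markov property, and sum over the sets. This gives
\[
\EE[|e_T|^2\mid\eta_0]\le C(T+1)^{b}r^T|e_0|^2,
\]
with $C,b$ independent of $T$. From any initial mode, a block starts within $T$ steps. So the rate is at most $r(C(T+1)^b)^{1/T}\le r+C'\log(T+1)/T$. Take $T=\lfloor(S/2)^{1/n}\rfloor$.
\end{proof}

Three more lemmas prepare the proof of Theorem~\ref{t:sharp}. Let $r_f^{\cE}(S)$ be the filtering rate of the restricted pair $(A|_\cE,L|_\cE)$.

\begin{lem}\label{l:reduce}
Under Assumptions~\ref{a:plant} and~\ref{a:link}, there is $S_0$ such that $r_f(S_0S)\le r_f^\cE(S)\le r_f(S)$ for all $S$.
\end{lem}
\begin{proof}
Take an observer for the full plant with zero initial state, restrict $x_0$ to $\cE$, and project the estimate orthogonally onto $\cE$. The result is admissible for the restricted plant. Proposition~\ref{p:opt} gives the second inequality.

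For the first, let $\cE'$ be the complementary spectral subspace, which we may assume nonzero. Choose $\rho(A|_{\cE'})<\rho_1<\rho(A)$. By observability and Schmidt's theorem, there is $n_0$ such that, for every $v\ne0$, $LA^kv$ vanishes at most $n_0$ times. So any $n_0+1$ noiseless measurements determine the state linearly.

From any channel state, the probability of at most $n_0$ arrivals in $T$ steps is at most $CT^b\beta^T$. This follows by summing over the arrival times and bounding the powers of $\Delta Q$ between them. Fix $T$ so large that
\begin{equation}\label{window}
CT^b\beta^T\rho_1^{2T}\le(\beta\rho(A)^2)^T=r_\infty^T .
\end{equation}

Take an $S$-mode observer for the restricted plant with rate below some $r$. By Theorem~\ref{t:all} applied to that plant, $r>r_\infty$. Add the last $T-1$ arrival bits to its mode, so that $S_0=2^{T-1}$. Run the observer on the full plant with the same gains, which take values in $\cE$, and with one change. Whenever $k\ge T-1$ and the steps $k-T+1,\dots,k$ contain more than $n_0$ arrivals, replace the next estimate by the exact state computed from these measurements. The resulting estimates are admissible for the enlarged scheduler.

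Let $\mathcal U_k$ be the event that no replacement occurs before step $k$. The error vanishes outside $\mathcal U_k$. Write $x_0=x^\cE+x'$ with $x^\cE\in\cE$ and $x'\in\cE'$, and let $\Phi$ be the error transition matrix on $\cE$. On $\mathcal U_k$ the error is
\[
A^kx'+\Phi(k,0)x^\cE+\sum_{j<k}\Phi(k,j+1)\gamma_jM_{s_j\eta_j}LA^jx' .
\]
Applying \eqref{window} to disjoint windows gives $\EE[|A^jx'|^2\mathbf 1_{\mathcal U_j}]\le Cr_\infty^j$. Given the data up to step $j$, the mean of $\|\Phi(k,j+1)\|^2$ is at most $Cr^{k-j}$. Since $\mathcal U_k\subset\mathcal U_j$, Minkowski's inequality bounds the mean square error by $C(k+1)^2r^k$. Proposition~\ref{p:opt} now gives $r_f(S_0S)\le r$.
\end{proof}

Suppose next that $\ker L=\RR v$, and index the pairs $(s,m)$ by $j$. A \emph{projection gain} is one for which $A+M_jL=Av\ell_j$, where $\ell_j$ is a row vector with $\ell_jv=1$. Every such $\ell_j$ arises from a gain, because $Av\ell_j-A$ vanishes on $\ker L$. Put
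\begin{equation}\label{loop}
f_j(t)=\ell_jA^tv,\qquad \Lambda(m,s)=\EE\big[r^{-\tau}f_{(s_\tau,\eta_\tau)}(\tau)^2\mid\eta_0=m,\ s_1=s\big].
\end{equation}

\begin{lem}\label{l:loop}
Let Assumption~\ref{a:link} hold. Suppose that $A$ is invertible, $\ker L=\RR v$ with $v\neq0$, and $r>\beta$.
\begin{enumerate}
\item[(i)] If $\Lambda(m,s)\ge1$ for all $m,s$, all $S$-mode schedulers and all projection gains, then $r_f(S)\ge r$.
\item[(ii)] Let $A$ be orthogonal, and let an $S$-mode scheduler move to mode $1$ after every arrival. If some projection gains give $\max_m\Lambda(m,1)<1$, then $r_f(S)\le r$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $t_0<t_1<\cdots$ be the arrival times. With projection gains, $e_{t_i+1}=\xi_iAv$ for a scalar $\xi_i$. By the strong Markov property,
\begin{equation}\label{renew}
\EE[r^{-t_{i+1}}\xi_{i+1}^2]=\EE\big[r^{-t_i}\xi_i^2\,\Lambda(\eta_{t_i},s_{t_i+1})\big].
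\end{equation}

(i) Suppose that $r_f(S)<r$. By Lemma~\ref{l:ric}(ii), a rate below $r$ is achieved by gains \eqref{gain} with $Y\succ0$. These are projection gains, since $\II-Y_jL^*(LY_jL^*)^+L$ is a projection onto $\ker L$. Start from $e_1=Av$, with $t_0=0$. By \eqref{renew}, $\EE[r^{-t_i}\xi_i^2]\ge1$ for all $i$. Hence $\sum_kr^{-k}\EE|e_k|^2=\infty$, a contradiction.

(ii) By \eqref{renew}, $\EE[r^{-t_i}\xi_i^2]$ decays geometrically. Between arrivals $|e_k|$ is constant, and $\EE\sum_{t\le\tau}r^{-t}<\infty$ because $r>\beta$. The same bound covers the steps up to the first arrival. Thus $\sum_kr^{-k}\EE|e_k|^2<\infty$ for every initial condition.
\end{proof}

The last lemma limits how accurately a finite Markov chain can keep track of a rotation.

\begin{lem}\label{l:phase}
Let $X_t$ be a time-homogeneous Markov chain with at most $N$ states and a fixed initial state. Suppose that it reaches an absorbing state at an almost surely finite time $\zeta$. Let $T\ge160N$ be an integer, and let $p,q$ be coprime integers with $1\le q\le2T$ and $\delta=|q\alpha-p|\le1/(2T)$. With $\sigma=T\delta/q$,
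\[
1-\big|\EE e^{2\pi\mathrm i\alpha\zeta}\big|^2\ge\frac{\sigma^2q}{136N}\,\PP(\zeta\ge T).
\]
\end{lem}
\begin{proof}
Put $z=e^{2\pi\mathrm i\alpha}$ and $h(x)=\EE[z^\zeta\mid X_0=x]$ for the reachable states $x$. Then $Z_t=z^{\min\{t,\zeta\}}h(X_t)$ is a bounded martingale with limit $Z_\infty=z^\zeta$. The quantity to be bounded is $V=\EE|Z_\infty-Z_0|^2$. Let
\[
D=\sup_t|Z_t-Z_\infty|,\qquad U=\frac1q\sum_{t\ge0}|Z_{t+q}-Z_t|^2 .
\]
Doob's inequality gives $\EE D^2\le16V$. Orthogonality of increments along each residue class modulo $q$ gives $\EE U\le V$. It therefore suffices to prove, for every path with $\zeta\ge T$, that
\begin{equation}\label{pathwise}
D^2+U\ge\sigma^2q/(8N).
\end{equation}

On such a path $|h(X_t)-z^{-t}Z_\infty|\le D$ for $t\le T$. Hence, for $t,t'\le T$,
\begin{equation}\label{apart}
|h(X_t)-h(X_{t'})|\ge4\langle(t-t')\alpha\rangle-2D .
\end{equation}
Moreover $\sigma\le1/(2q)$. So, if $t\not\equiv t'\pmod q$,
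\begin{equation}\label{resid}
\langle(t-t')\alpha\rangle\ge\langle(t-t')p/q\rangle-\sigma\ge\tfrac12\langle(t-t')p/q\rangle\ge1/(2q).
\end{equation}

\emph{Case $q>2N$.} Among the times $0,\dots,\lceil q/2\rceil-1$, some state occurs $k\ge\max\{2,q/(2N)\}$ times. The corresponding points $tp/q$ are distinct modulo one. Two of them are at distance at least $\lfloor k/2\rfloor/q\ge k/(3q)\ge1/(6N)$. By \eqref{apart} and \eqref{resid}, $D\ge1/(6N)$. Since $\sigma^2q\le1/(4q)\le1/(8N)$, \eqref{pathwise} follows.

\emph{Case $q\le2N$.} If $D\ge\sigma/2$, then \eqref{pathwise} holds. Assume $D<\sigma/2$. By \eqref{apart} and \eqref{resid}, times up to $T$ in different residue classes have different states. If class $i\in\{0,\dots,q-1\}$ uses $N_i$ states, then $\sum_iN_i\le N$.

Let $J=\lfloor T/q\rfloor-1\ge T/(2q)$. We have $\langle Jq\alpha\rangle=J\delta\ge\sigma/2$, so \eqref{apart} gives $|h(X_{i+Jq})-h(X_i)|\ge\sigma$. Erase the loops of the sequence $X_i,X_{i+q},\dots,X_{i+Jq}$. Fewer than $N_i$ of its steps remain, and their increments of $h$ have the same sum. By the Cauchy--Schwarz inequality,
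\[
\sum_{j<J}|h(X_{i+(j+1)q})-h(X_{i+jq})|^2\ge\sigma^2/N_i .
\]
For $t+q\le T$ we also have $|h(X_{t+q})-h(X_t)|=|z^{-q}Z_{t+q}-Z_t|\le|Z_{t+q}-Z_t|+2\pi\delta$. Summing over $i$ and using $\sum_i1/N_i\ge q^2/N$, we obtain
\[
\frac{\sigma^2q^2}N\le2qU+8\pi^2\delta^2T=2qU+\frac{8\pi^2\sigma^2q^2}T\le2qU+\frac{\sigma^2q^2}{2N}.
\]
Thus $U\ge\sigma^2q/(4N)$, which gives \eqref{pathwise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
By Lemma~\ref{l:reduce}, we may assume $\cE=\RR^n$. Multiplying $A$ and the gains by $a>0$ multiplies all filtering rates by $a^2$. So we may also assume that all eigenvalues have modulus one. Then $r_\infty=\beta$.

If $L$ is injective, choose $M$ with $A+ML=0$. The error vanishes after the first arrival, and $r_f(1)=\beta$. This proves sufficiency in (a).

From now on let $0\ne v\in\ker L$. Replacing $L$ by a matrix with kernel $\RR v$ cannot increase $r_f(S)$, because $L$ factors through that matrix. In case (b) no replacement is needed. We can thus use Lemma~\ref{l:loop}, with $r=\beta e^{\epsilon}$ and $\epsilon>0$.

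\emph{Step 1: a path expansion.} Fix a scheduler, projection gains, and the initial pair in \eqref{loop}. Form a graph with a starting vertex, one vertex for each value of $(s_k,\eta_k)$ at a loss, and one terminal vertex for each value $j$ of $(s_k,\eta_k)$ at an arrival. The weight of an edge is its transition probability divided by $r$. The paths that end at a given terminal use at most $N=S\bI+2$ vertices.

For a path $\pa$ from the start to a terminal, let $|\pa|$ be its length, $j(\pa)$ its terminal, and $W(\pa)$ the product of its edge weights. Then
\begin{equation}\label{paths}
\Lambda=\sum_\pa W(\pa)f_{j(\pa)}(|\pa|)^2,\qquad
\sum_{|\pa|=t}W(\pa)=r^{-t}\PP(\tau=t\mid\eta_0=m)\ge c_1e^{-\epsilon t}
\end{equation}
for large $t$. The total weight is finite by Assumption~\ref{a:link}.

\emph{Step 2: necessity in (a).} Fix $S$, and take $\epsilon=1/(2T)$ with $T$ large. In this step constants may depend on $N$, but not on $T$, the scheduler, the gains or the initial pair.

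Call an edge \emph{heavy} if its weight is at least $\chi=(\beta/(4N))^N$. Call a path \emph{good} if some consecutive steps of it form a simple cycle of heavy edges. Any $N$ consecutive steps contain a simple cycle. So a path of length $t$ that is not good has at least $\lfloor t/N\rfloor$ edges that are not heavy. Each vertex has at most $2N$ successors, and all weights are at most $1/\beta$. The total weight of these paths is therefore at most
\[
(2N/\beta)^t\chi^{\lfloor t/N\rfloor}\le2^{-t}/\chi .
\]
For large $T$, the good paths of each length $t\in[T,2T]$ thus have total weight at least $c_1/(2e)$.

Put $\bar d=N!$. In a good path, take the heavy simple cycle that is completed first, and repeat it so as to add $i\bar d$ steps, where $0\le i<n$. For fixed $i$ this operation is injective. It keeps the terminal and multiplies the weight by at least $\chi^{n\bar d}$. Hence
\begin{equation}\label{pump}
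n\Lambda\ge\chi^{n\bar d}\sum_{\pa\text{ good}}W(\pa)\sum_{i<n}f_{j(\pa)}(|\pa|+i\bar d)^2 .
\end{equation}

Write $f_j(t)=\sum_\lambda g_{j\lambda}(t)\lambda^t$, where $g_{j\lambda}$ is a polynomial of degree less than the multiplicity of the eigenvalue $\lambda$. The numbers $\lambda^{\bar d}$ are distinct by nonresonance. So a function of this form is determined by its values at $0,\bar d,\dots,(n-1)\bar d$. Apply equivalence of norms to $f_j(t+\cdot)$. Since $|\lambda|=1$, this gives
\[
\sum_{i<n}f_j(t+i\bar d)^2\ge c\max_\lambda|g_{j\lambda}(t)|^2 .
\]

Since $f_j(0)=1$, one of the polynomials $g_{j\lambda}$, say $g_j$, has $|g_j(0)|\ge1/n$. The $g_j$ have at most $nN$ roots in total. For $T\ge4nN$, at least $T/2$ integers $t\in[T,2T]$ are at distance at least $T/(8nN)$ from every root $t_*$. For these $t$,
\[
|1-t/t_*|\ge\frac{|t-t_*|}{|t-t_*|+2T}\ge\frac1{1+16nN},
\]
so $|g_j(t)|\ge n^{-1}(1+16nN)^{-n}$ for every $j$. Now \eqref{pump} yields $\Lambda\ge cT$. For large $T$, Lemma~\ref{l:loop}(i) gives $r_f(S)\ge\beta e^{1/(2T)}>\beta$. This proves (a).

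\emph{Step 3: the lower bound in (b).} Put $\varphi=\pi\alpha$. The number $\alpha$ is irrational by nonresonance. Choose coordinates in which $A$ is a rotation and $A^tv=(\sin t\varphi,\cos t\varphi)^*$. Then $\ell_j=(-\cot\psi_j,1)$ for some angle $\psi_j$, and
\begin{equation}\label{fj}
f_j(t)=\sin(\psi_j-t\varphi)/\sin\psi_j .
\end{equation}

Let $K\ge13$ be a large integer, to be chosen depending only on the link. Put $T=K^2N$ and $\epsilon=1/(KT)$. Dirichlet's approximation theorem provides $p,q$ as in Lemma~\ref{l:phase}, and $\sigma>0$ because $\alpha$ is irrational. Let $\mathcal T$ be the set of multiples of $q$ in $[T,KT]$. It has at least $(K-1)T/q-1\ge KT/(2q)$ elements, and $|\sin t\varphi|\le\pi K\sigma$ on it.

Fix a terminal $j$ whose paths have total weight $W_j>0$. For a vertex $x$ on one of its paths of positive weight, let $W_j(x)\in(0,\infty)$ be the total weight of the paths from $x$ to $j$, with $W_j(j)=1$. Multiply the weight of each edge $x\to x'$ by $W_j(x')/W_j(x)$. This defines a time-homogeneous Markov chain on at most $N$ states, absorbed at $j$, in which $\pa$ has probability $W(\pa)/W_j$. Write $\PP_j,\EE_j$ for its law and expectation, and $\zeta$ for its absorption time. Then $\Lambda=\sum_jW_j\,\EE_jf_j(\zeta)^2$.

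If $|\sin\psi_j|\ge2\pi K\sigma$, then $|f_j|\ge1/2$ on $\mathcal T$, because $|\sin(\psi_j-t\varphi)|\ge|\sin\psi_j|-|\sin t\varphi|$. Otherwise we use
\[
\EE_j\sin^2(\psi_j-\zeta\varphi)\ge\tfrac12\big(1-|\EE_je^{2\mathrm i\varphi\zeta}|\big)\ge\tfrac14\big(1-|\EE_je^{2\mathrm i\varphi\zeta}|^2\big)
\]
and Lemma~\ref{l:phase}. In both cases,
\[
\EE_jf_j(\zeta)^2\ge\min\Big\{\frac14,\frac{q}{2176\pi^2K^2N}\Big\}\,\PP_j(\zeta\in\mathcal T).
\]
Multiply by $W_j$, sum over $j$, and use \eqref{paths}. As $q\le2T$ and $T=K^2N$,
\[
\Lambda\ge\frac{c_1}e\,\frac{KT}{2q}\,\min\Big\{\frac14,\frac{q}{2176\pi^2K^2N}\Big\}\ge\frac{c_1K}{4352\pi^2e}.
\]
This is at least one for large $K$. By Lemma~\ref{l:loop}(i),
\[
r_f(S)\ge\beta\exp\frac1{K^3(S\bI+2)},
\]
which gives the first inequality in \eqref{law}.

\emph{Step 4: the upper bound in (b).} Let $q=q_S$ and $\delta=\langle q\alpha\rangle$. Use a counter on $\{1,\dots,S\}$ that returns to $1$ after an arrival. After a loss it increases by one, except that it moves from $S$ to $S-q+1$. In mode $s$ take $\psi=s\varphi$ in \eqref{fj}.

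An arrival at a time $t\le S$ contributes zero to $\Lambda$. An arrival at a time $t>S$ occurs in a mode $s\in(S-q,S]$, with $t=s+iq$ and $i\ge1$. For this arrival,
\[
|f(t)|=\frac{|\sin iq\varphi|}{|\sin s\varphi|}\le\frac{\pi i\delta}{2\langle s\alpha\rangle}.
\]
The points $0,\alpha,\dots,S\alpha$ are $\delta$-separated modulo one, so $\sum_{s=1}^S\delta^2/\langle s\alpha\rangle^2\le2\sum_{k\ge1}k^{-2}$. Therefore
\[
\Lambda(m,1)\le Ce^{-\epsilon S}\sum_{i\ge1}i^2e^{-\epsilon(i-1)q}\le2Ce^{-\epsilon S}\Big(1+\frac1{\epsilon q}\Big)^3 .
\]
Take $\epsilon=C_0\log(2S/q)/S$ with $C_0\ge2$. The right side is at most $2C(2S/q)^{3-C_0}$, which is below one for a large constant $C_0$. Lemma~\ref{l:loop}(ii) gives $r_f(S)\le\beta e^\epsilon$. Since $\epsilon$ is bounded uniformly in $S$, the second inequality in \eqref{law} follows, with $S_0$ from Lemma~\ref{l:reduce}.

Finally, $\langle q_S\alpha\rangle\le1/S$ by Dirichlet's theorem. So $S/q_S$ is bounded when $\alpha$ is badly approximable. Monotonicity of $r_f$ gives the last two assertions of (b).
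\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sep}]
We begin with (ii). Put $X^t=\mathcal X^t(\II)$. Condition on $x_0$, the seed, and all channel and noise variables before time $j$. This determines $x_j$ and $u_j$, so \eqref{cric} gives
\[
\EE[x_{j+1}^*X^t_{\theta_j}x_{j+1}]\ge\EE[x_j^*X^{t+1}_{\theta_{j-1}}x_j]+\EE\tr(G^*X^t_{\theta_j}G).
\]
The stationary law of $\theta$ is positive, so $\EE\tr X^t_{\theta_j}\ge cr_c^t$ by Lemma~\ref{l:ric}(i). Iterating with $t=k-1-j$ proves \eqref{causal} with $r_c$ in place of $r_*$.

For $r_\infty$, let $x^o,y^o$ be the state and output of \eqref{plant} with zero input. Condition on both links and on the seed. By induction, $x_k-x_k^o$ is then a function of $\mathbf y=(y^o_0,\dots,y^o_{k-1})$. The pair $(x_k^o,\mathbf y)$ is conditionally Gaussian with zero mean. So the conditional mean of $|x_k|^2$ is at least that of $|x_k^o-K\mathbf y|^2$, for a matrix $K$ depending on the sensing link.

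The vector $x_k^o-K\mathbf y$ is a linear combination of the independent vectors $x_0$, $Gw_j$ and $Hw_j$. Take $v$ from Lemma~\ref{l:hidden}(i). On the event that $\gamma_{k-t+i}LA^iv=0$ for $0\le i<t$, the coefficient of $Gw_{k-t-1}$ maps $v$ to $A^tv$. That term then contributes at least $\lambda_{\min}(GG^*)|A^tv|^2$. Likewise, $x_0$ contributes at least $|A^kv|^2$ on the event with $t=k$. Averaging over the stationary sensing link and using Lemma~\ref{l:hidden}(i) proves \eqref{causal} with $r_\infty$. This completes (ii).

We turn to the lower bound in (i). An $S$-mode controller is causal, so (ii) with $G=0$ and $H=0$ gives $r_{cl}(S)\ge r_c$. Next take zero noise, $\hat x_0=0$, and the initial conditions of Proposition~\ref{p:opt}. The vector $z_k=(x_k-x_k^o,\hat x_k)$ satisfies $z_0=0$ and
\[
z_{k+1}=\begin{bmatrix}A&\nu_kB\widehat C\\ \gamma_k\widehat BL&\widehat A\end{bmatrix}z_k+\begin{bmatrix}0\\ \widehat B\end{bmatrix}y_k^o ,
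\]
with the matrices evaluated at $\omega_k$. For each fixed realization of the actuation link, $x_k^o-x_k$ is thus an admissible estimate, and its error is $x_k$. The links are independent, so Proposition~\ref{p:opt} gives $\EE|x_k|^2\ge r_f(S)^k/(S\bI)$. Hence $r_{cl}(S)\ge r_f(S)$.

For the upper bound, let $r>\max\{r_c,r_f(S)\}$. Choose $F$ with $\rho(\mathcal J_F)<r$, and $(\kappa,M)$ with $\rho(\cV_{\kappa,M})<r$. Let $\Psi$ be the transition matrix of $A+\nu_kBF_{\theta_{k-1}}$. Under \eqref{obs} and without noise,
\[
x_k=\Psi(k,0)x_0-\sum_{j<k}\Psi(k,j+1)\nu_jBF_{\theta_{j-1}}e_j .
\]
We have $\EE|e_j|^2\le Cr^j$. Given the data up to step $j$, the mean of $\|\Psi(k,j+1)\|^2$ is at most $Cr^{k-j}$. Minkowski's inequality gives $\EE|x_k|^2\le C(k+1)^2r^k$. So the closed-loop rate is at most $r$, which proves (i).

For (iii), the limit follows from (i) and Theorem~\ref{t:all}. If $r_*<1$, some controller \eqref{obs} has rate below one, and it keeps the second moments bounded under noise. If $r_*\ge1$ and $GG^*\succ0$, the right side of \eqref{causal} is unbounded.
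\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:modes}]
Replacing $A$ by $aA$ multiplies $r_c$, $r_f(S)$ and $r_\infty$ by $a^2$. The scaled control rate is at most $1-\varepsilon$. By Theorem~\ref{t:sep}(i), $S$ modes therefore suffice exactly when the unscaled rates satisfy
\[
r_f(S)-r_\infty<\frac{\varepsilon}{1-\varepsilon}\,r_\infty .
\]
The assertions follow from Theorem~\ref{t:all} with $r=r_\infty$, and from Theorem~\ref{t:sharp}.
\end{proof}
\end{document}
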